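\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\bm 1}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
\newcommand{\bG}{\bm G}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\bb}{\bm b}\newcommand{\bq}{\bm q}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\bz}{\bm z}\newcommand{\bxi}{\bm\xi}
\newcommand{\bDel}{\bm\Delta}\newcommand{\bTh}{\bm\Theta}
\newcommand{\lo}{\mathrm{lo}}\newcommand{\hi}{\mathrm{hi}}
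\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pos}{pos}

\title{A Sharp Depth--Context Threshold for the\\ Low-Frequency Bias of In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model reads a random walk on a graph of words, its hidden representations come to resemble a drawing of the graph. Yang, Tanaka and Hu explained this by proving that high graph frequencies become negligible when the context length $n$ tends to infinity first and the depth $L$ second. Their theorem does not say how much context a given depth requires. We find the exact exponential rate. There is an explicit constant $\kappa$ such that, for $n\ge e^{(\kappa+\epsilon)L}$, the ratio of high to low frequencies is exponentially small in $L$ for all attention maps in their class. For $n\le e^{(\kappa-\epsilon)L}$, and up to almost linear depth, maps in the same class can make the ratio exponentially large. The positive result follows from a bound at finite $n$ and $L$, and it also holds for a larger family of models. It allows any irreducible Markov chain as input. For almost every embedding, it allows affine feed-forward maps of any condition number, as well as contracting layers with nonlinear feed-forward maps and softmax scores computed from the hidden states.
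\end{abstract}

\section{Introduction}

In-context learning changes the internal geometry of a language model as well as its predictions. \citet{park} placed words on the nodes of a graph and prompted a pre-trained model with a random walk. After enough context, the leading principal components of the word representations reproduced the layout of the graph.

\citet{yth} gave a theoretical account, which they call double convergence. For a class of structured attention maps, the representation of each word converges as the context grows, and the limits concentrate on low graph frequencies as the depth grows. Write $R(\bV_n^{(L)})$ for the ratio of the high-frequency part to the low-frequency part of the representations, after $n$ tokens and $L$ layers. Their main theorem states that
\begin{align}
\lim_{L\to\infty}\ \lim_{n\to\infty}R\big(\bV_n^{(L)}\big)=0. \label{eq:old}
\end{align}
The inner limit removes all sampling error before depth can act on it. At a finite context length, depth has two competing effects.
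\begin{enumerate}
\item \textbf{Filtering across words.} Each layer shrinks the differences between words, and it shrinks high frequencies fastest. This produces the bias.
\item \textbf{Transport across positions.} Each layer carries errors from early positions, where they are large, to late ones. An error that depends on position alone is not filtered, and a later layer can turn it into a difference between words.
\end{enumerate}
We determine where the second effect can overtake the first. The paper makes three contributions.
\begin{enumerate}
\item We replace \eqref{eq:old} by a bound at finite $n$ and $L$ (Theorem~\ref{thm:main}). It gives $R\to0$ whenever $L\to\infty$ and $\liminf(\log n)/L>\kappa$, for an explicit $\kappa$ (Corollary~\ref{cor:threshold}).
\item We prove that $\kappa$ cannot be lowered, even with the data, architecture and attention class of \citet{yth} (Theorem~\ref{thm:lower}). In particular, their hypotheses do not imply the unrestricted double limit.
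\item We weaken the hypotheses. The input may be any irreducible Markov chain, a direction that \citet{yth} left open. For almost every embedding we remove their conditioning assumption on affine feed-forward networks (FFNs), and we treat contracting layers with nonlinear FFNs and state-dependent softmax scores. By comparison, their FFN hypothesis as stated admits only affine maps (Proposition~\ref{prop:rigid}).
\end{enumerate}

Section~\ref{sec:background} reviews related work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:context} controls the finite-context error at every depth, and Section~\ref{sec:layer} states the main results. Section~\ref{sec:discussion} interprets them, and Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{Background}\label{sec:background}

\paragraph{Limits in Context and Depth}
The closest work is \citet{yth}, from which we take the model, the latent representations, and the notions of nice and reflecting attention. Iterating their one-layer estimate loses an unspecified constant factor per layer. The sufficiency of \emph{some} exponentially long context is therefore implicit in their argument, but neither the rate nor a converse is. We know of no later improvement of their theorem. \citet{hu} prove long-context convergence at fixed depth for periodic prompts. \citet{xie} bound the error of a softmax Transformer for policy evaluation by a geometric term in the depth plus a statistical floor. Our signal itself decays with depth, so we must control the error relative to it.

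\paragraph{Smoothing of Hidden Representations}
Repeated averaging collapses representations in graph networks \citep{oono} and in masked attention \citep{wu}. For linear graph networks, \citet{roth} show that the dominant eigenspace generically does not depend on the weight matrices. Case (b) of our main theorem carries their observation over to causal attention at finite context. The nonlinear case uses the invariant-cone method of stable manifold theory \citep{hps}, and pulls a null set back through the layers as \citet{lee} do for gradient descent.

\paragraph{Position Effects in Causal Attention}
Uniform causal attention is Ces\`aro averaging, and its powers shift weight towards the start of the prompt \citep{chowdhury}. \citet{duerinckx} and \citet{huan} study position bias in continuum models, the latter using the Hardy averaging operator. Our one-layer estimate is the classical power-function test for that operator \citep{hardy}, applied to all nice attention maps.

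\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. For $\bZ\in\R^{d\times c}$ with columns $\bz_x$, let $|\bZ|=\max_x\|\bz_x\|$ and $\diam\bZ=\max_{x,y}\|\bz_x-\bz_y\|$. ``Almost every'' refers to Lebesgue measure. The constant $C$ may change from line to line and never depends on $n$ or $L$.

\subsection{Data Generation}

The vocabulary is $[c]=\{1,\dots,c\}$ with $c\ge3$. Following \citet{yth}, the prompt starts with $x_k=k$ for $k\le c$. The tokens $x_{c+1},x_{c+2},\dots$ form an irreducible Markov chain with transition matrix $\bm T=(t_{x,y})$, stationary distribution $\bm\pi$, and any initial law. The chain may be periodic or non-reversible. Let $F_{y,k}$ be the number of occurrences of $y$ among the first $k$ tokens, and let $n_{[x]}$ be the last position in $[n]$ that holds $x$.

\subsection{Model Architecture}

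The embedding matrix $\bB\in\R^{d\times c}$ has columns $\bb_x$, and $\bv_k^{(0)}=\bb_{x_k}$ for $k\in[n]$. An attention sink has an arbitrary initial state $\bv_0^{(0)}$ and evolves by $\bv_0^{(\ell+1)}=\sigma_\ell(\bv_0^{(\ell)})$. For $\ell\ge0$ and $k\in[n]$,
\begin{align}
\bv_k^{(\ell+1)}=\sigma_\ell\left(\beta_\ell\,
\frac{\sum_{j=1}^k a_{k,j}^{(\ell)}\,e^{g_\ell(\bv_k^{(\ell)},\bv_j^{(\ell)})}\,\bv_j^{(\ell)}}
{\sum_{j=1}^k a_{k,j}^{(\ell)}\,e^{g_\ell(\bv_k^{(\ell)},\bv_j^{(\ell)})}}
+(1-\beta_\ell)\,\bv_0^{(\ell)}\right). \label{eq:model}
\end{align}
Here $\bA^{(\ell)}=(a^{(\ell)}_{k,j})$ is an \emph{attention map}, that is, a lower-triangular row-stochastic matrix. The function $g_\ell$ is a query--key score, $\sigma_\ell:\R^d\to\R^d$ is the FFN, and $\beta_\ell\in(0,1]$. The output $\bV_n^{(L)}\in\R^{d\times c}$ has columns $\bv^{(L)}_{n_{[x]}}$.

The model of \citet{yth} is the case $g_\ell=0$ and $\bv_0^{(0)}=\bb_1$, in which the sink agrees with the first token in every layer. When $g_\ell=0$, a residual connection can be absorbed by mixing the identity into $\bA^{(\ell)}$ and rescaling the input of $\sigma_\ell$.

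\subsection{Methodology Outline}

We compare the hidden states with a latent system that has one state per word, and measure the error at position $k$ in units of $k^{-s}$. Optimizing over $s\in[0,1/2]$ gives the sharp constant; the choice $s=1/2$ in \citet{yth} is not always the best one. We then show that the latent system keeps a low-frequency component large enough to dominate this error. For the converse, we construct attention maps that look as far back as the hypotheses permit.

\section{Context-wise Convergence}\label{sec:context}

We first recall the attention class of \citet{yth}.

\begin{definition}\label{def:nice}
An attention map is \textbf{$\psi$-nice} if $\sum_{i\le j}a_{k,i}\le\psi j/k$ for all $j\le k\le n$. Let $f$ assign a nonempty set of words to each word. A $\psi$-nice map \textbf{reflects} $f$ with parameter $\psi$ if each row $k>c$ is supported on $\{j:x_j\in f(x_k)\}$ and
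\begin{align}
\Bigg|\sum_j a_{k,j}\ind{x_j=y}-\frac{F_{y,k}}{\sum_{y'\in f(x_k)}F_{y',k}}\Bigg|\le\frac{\psi}{\sqrt k}
\qquad\text{for all }y\in f(x_k). \label{eq:reflect}
\end{align}
\end{definition}

Niceness forces $\psi\ge1$. Our upper bounds use the following property in place of reflection.

\begin{definition}
An attention map \textbf{tracks} a stochastic matrix $\bP=(p_{x,y})\in\R^{c\times c}$ with error $\eta$ if
\begin{align*}
\sum_{y\in[c]}\Big|\sum_j a_{k,j}\ind{x_j=y}-p_{x_k,y}\Big|\le\frac{\eta}{\sqrt k}\qquad\text{for all }k\in[n].
\end{align*}
\end{definition}

Niceness and tracking both pass to convex combinations. The randomness of the prompt enters only through the next lemma and its proof.

\begin{lemma}\label{lem:markov}
There is a constant $C$, depending only on the chain, and for all large $n$ an event $\Omega_n$ of probability at least $1-n^{-2}$, on which the following hold.
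\begin{enumerate}
\item Every word $x$ satisfies $n_{[x]}>n/2$.
\item Every map that reflects $f$ with parameter $\psi$ tracks $p_{x,y}\propto\pi_y\ind{y\in f(x)}$ with error $C(\psi+\sqrt{\log n})$.
\item For $\lambda\ge0$, the softmax induction head $a_{k,j}\propto\exp(\lambda\ind{j\ge2,\ x_{j-1}=x_k})$, $j\le k$, is $e^\lambda$-nice. It tracks $p_{x,y}\propto\pi_y+(e^\lambda-1)\pi_xt_{x,y}$ with error $C\sqrt{\log n}$.
\end{enumerate}
\end{lemma}

For $\bq\in\R^d$ and a random vector $\bxi$ with finite range, put
\[
S_\ell(\bq,\bxi)=\E\big[e^{g_\ell(\bq,\bxi)}\bxi\big]\big/\E\big[e^{g_\ell(\bq,\bxi)}\big].
\]
Given stochastic matrices $\bP_\ell$, the \emph{latent representations} are $\bZ^{(0)}=\bB$ and $\bZ^{(\ell+1)}=\Psi_\ell(\bZ^{(\ell)})$, where column $x$ of $\Psi_\ell(\bZ)$ is
\begin{align}
\sigma_\ell\Big(\beta_\ell\,S_\ell(\bz_x,\bz_y)+(1-\beta_\ell)\bv_0^{(\ell)}\Big),
\qquad y\text{ drawn from row $x$ of }\bP_\ell. \label{eq:latent}
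\end{align}

\begin{theorem}\label{thm:context}
Let each $\bA^{(\ell)}$ be $\psi_\ell$-nice and track $\bP_\ell$ with error $\eta$, and let $\sigma_\ell$ be $\Lambda_\ell$-Lipschitz. Suppose either that all $g_\ell$ vanish, or that for all $\ell$ the score $g_\ell$ is $C^1$ with $\|\nabla g_\ell\|\le H$ and $\beta_\ell\Lambda_\ell\le\delta<1$. Then for all $L\ge1$, $k\in[n]$ and $s\in[0,1/2]$,
\begin{align*}
\big\|\bv_k^{(L)}-\bz^{(L)}_{x_k}\big\|\le
\frac{C\eta}{k^{s}}\sum_{\ell=0}^{L-1}\diam\bZ^{(\ell)}\prod_{i=\ell}^{L-1}\frac{\beta_i\Lambda_i\psi_i^s}{1-s}.
\end{align*}
In the first case $C=1$. In the second, $C$ depends only on $H$, $\delta$ and $\diam\bB$.
\end{theorem}

\section{Layer-wise Convergence}\label{sec:layer}

To include non-reversible chains, we define frequencies through invariant subspaces.

\begin{definition}
Let $\bX$ and $\bY$ each have at least one column, and let their columns together form a basis of $\one^\perp\subset\R^c$. The pair \textbf{splits} a stochastic matrix $\bP$ with bounds $(\theta,\theta')$ if
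\[
\bP^\top\bX=\bX\bTh,\qquad \bP^\top\bY=\bY\bTh',
\]
where all singular values of $\bTh$ are at least $\theta>0$ and $\|\bTh'\|_\op\le\theta'$. The \textbf{frequency ratio} of $\bZ$ is $R(\bZ)=\|\bZ\bY\|/\|\bZ\bX\|$, with $R(\bZ)=\infty$ if $\bZ\bX=0$.
\end{definition}

Since $\bP$ is stochastic, $\theta\le1$. Any gap in the spectrum gives a splitting. Indeed, suppose the eigenvalues of $\bP^\top$ on $\one^\perp$ fall into two nonempty groups, with moduli at least $\theta$ and at most $\theta'<\theta$. Rescaled real Jordan bases then split $\bP$ with bounds arbitrarily close to $(\theta,\theta')$.

\paragraph{Attention Maps.}
By the \emph{random-walk setting} we mean the setting of \citet{yth}. The chain is the random walk on a connected undirected graph with adjacency matrix $\widetilde\bW$, the scores $g_\ell$ vanish, and $\bv_0^{(0)}=\bb_1$. In each layer,
\[
\bA=\beta^{-1}(\rho_A\bA_A+\rho_B\bA_B+\rho_O\bA_O),\qquad\beta=\rho_A+\rho_B+\rho_O,
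\]
with nonnegative weights. The maps of type A, B and O reflect $x\mapsto\{x\}$, $x\mapsto\{\text{neighbors of }x\}$ and $x\mapsto[c]$, respectively. Put $\bW=\diag(\bm\pi)\widetilde\bW\diag(\bm\pi)$ and $\bD=\diag(\bW\one)$. By Lemma~\ref{lem:markov}, $\bA$ tracks
\[
\bP=\beta^{-1}\big(\rho_A\bm I+\rho_B\bD^{-1}\bW+\rho_O\one\bm\pi^\top\big).
\]
Let $\bm f_1\propto\bD^{1/2}\one,\bm f_2,\dots,\bm f_c$ be orthonormal eigenvectors of $\bD^{-1/2}\bW\bD^{-1/2}$, with eigenvalues $\lambda_i$. For $i\ge2$, the vector $\bD^{1/2}\bm f_i$ lies in $\one^\perp$ and is an eigenvector of $\bP^\top$ with eigenvalue $\mu_i=(\rho_A+\rho_B\lambda_i)/\beta$. These vectors are distributed between $\bX$ and $\bY$. We take $\theta$ to be the least $|\mu_i|$ in $\bX$ and $\theta'$ the greatest in $\bY$. If $\rho_A\ge\rho_B>0$, the largest $|\mu_i|$ belong to the lowest Laplacian frequencies.

\paragraph{FFNs and Scores.}
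Let $\sigma_\ell$ be $C^1$, and let the singular values of its Jacobian lie everywhere in $[\gamma_\ell,\Lambda_\ell]$, with $\gamma_\ell>0$. Let one pair $(\bX,\bY)$ split every $\bP_\ell$, with bounds $(\theta_\ell,\theta'_\ell)$. Fix $\delta\in(0,1)$. We treat three cases, each with a distortion factor $\chi_\ell$.
\begin{enumerate}
\item[(a)] \emph{Affine, arbitrary embedding.} Each $g_\ell=0$, each $\sigma_\ell$ is affine, and $\chi_\ell=\Lambda_\ell/\gamma_\ell$.
\item[(b)] \emph{Affine, generic embedding.} Each $g_\ell=0$, each $\sigma_\ell$ is affine, and $\chi_\ell=1$, whatever the condition number of $\sigma_\ell$.
\item[(c)] \emph{Nonlinear.} For some $H<\infty$ and all $\ell$, the score $g_\ell$ is real-analytic with $\|\nabla g_\ell\|\le H$, the Jacobian of $\sigma_\ell$ is $H$-Lipschitz, $\bP_\ell$ is invertible, and $\beta_\ell\Lambda_\ell\le\delta$. Also $\inf_\ell\beta_\ell\gamma_\ell\theta_\ell>0$ and $\chi_\ell=\Lambda_\ell/\gamma_\ell$. The state $\bv_0^{(0)}$ is fixed before $\bB$ is chosen, as for a separate beginning-of-sequence token.
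\end{enumerate}
The constant $H$ need not be small. Thus (c) allows any uniformly bounded bilinear scores of the normalized states $\bv/\sqrt{\varepsilon+\|\bv\|^2}$. It also allows FFNs such as $\bu+\bW_2\,\mathrm{GELU}(\bW_1\bu)$, subject to the conditions on $\gamma_\ell$ and $\Lambda_\ell$.

\subsection{Main Results}

\begin{theorem}[Finite depth and context]\label{thm:main}
Assume (a), (b) or (c), and suppose that $\chi_\ell\theta'_\ell\le\delta\theta_\ell$ for all $\ell$. For every $\bB$ with $\bB\bX\ne0$ in case (a), and for almost every $\bB$ in cases (b) and (c), there is a constant $C$ with the following property. If $n_{[x]}>n/2$ for all $x$, and each $\bA^{(\ell)}$ with $\ell<L$ is $\psi_\ell$-nice and tracks $\bP_\ell$ with error $\eta$, then
\begin{align}
\min\Big\{1,R\big(\bV_n^{(L)}\big)\Big\}\le CL^3\big(\delta^L+\mathcal E\big),\qquad
\mathcal E=\eta\min_{0\le s\le1/2}\ n^{-s}\prod_{\ell=0}^{L-1}\frac{\chi_\ell\,\psi_\ell^s}{(1-s)\,\theta_\ell}. \label{eq:main}
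\end{align}
The constant does not depend on $n$, $L\ge1$, $\eta$, the $\psi_\ell$, the tokens, or the maps $\bA^{(\ell)}$.
\end{theorem}

The statement is deterministic, so the maps $\bA^{(\ell)}$ may themselves depend on the hidden states. To evaluate $\mathcal E$, define
\begin{align}
h(\tau)=\min_{0\le s\le1/2}\frac{e^{-s\tau}}{1-s}=
\begin{cases}1,&\tau\le1,\\ \tau e^{1-\tau},&1\le\tau\le2,\\ 2e^{-\tau/2},&\tau\ge2.\end{cases} \label{eq:h}
\end{align}
The minimizers are $s=0$, $s=1-1/\tau$ and $s=1/2$. The function $h$ is a decreasing bijection from $[1,\infty)$ to $(0,1]$, and we set
\begin{align*}
\kappa(\psi,r)=\log\psi+h^{-1}(r),\qquad 0<r\le1.
\end{align*}
For $r\le2/e$ this is $\kappa=\log(4\psi/r^2)$.

\begin{corollary}[Above the threshold]\label{cor:threshold}
In Theorem~\ref{thm:main}, let $\psi_\ell=\psi$, $\theta_\ell=\theta$ and $\chi_\ell=\chi$ for all $\ell$, and let $\eta=n^{o(1)}$. If $L=L(n)\to\infty$ and
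\[
\liminf_{n\to\infty}\frac{\log n}{L}>\kappa(\psi,\theta/\chi),
\]
then $R(\bV_n^{(L)})\le e^{-\epsilon L}$ for some $\epsilon>0$ and all large $n$.
\end{corollary}

For every irreducible chain, the conditions on $\eta$ and $n_{[x]}$ hold with probability at least $1-n^{-2}$, simultaneously for all mixtures of the maps in Lemma~\ref{lem:markov} with bounded parameters. The converse holds already in the random-walk setting.

\begin{theorem}[Below the threshold]\label{thm:lower}
Consider the random-walk setting with the same weights in every layer and $\rho_O>0$. Let $\psi>1$, $\chi\ge1$ and $\chi\theta'<\theta$. Put $\bar\theta=\max_{i\ge2}|\mu_i|$. Take either of the following networks.
\begin{enumerate}
\item[(i)] $d=2$, $\sigma_\ell=\diag(1/\chi,1)$, a suitable fixed $\bB$ with $\bB\bX\ne0$, and $r=\theta/\chi$.
\item[(ii)] Any $d$, $\sigma_\ell=\mathrm{id}$, any $\bB$ whose columns are not all equal, and $r=\bar\theta$.
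\end{enumerate}
Suppose that $L=L(n)\le n/\log^3n$ and
\[
\limsup_{n\to\infty}\frac{\log n}{L}<\kappa(\psi,r).
\]
Then there is $\epsilon>0$ such that the following holds on $\Omega_n$ for all large $n$. If the prompt admits maps of types A, B and O with parameter $\psi$, then such maps can be chosen in each layer so that $R(\bV_n^{(L)})\ge e^{\epsilon L}$.
\end{theorem}

The proviso says only that the attention class is nonempty. It holds for all $n$ with probability tending to $1$ as $\psi\to\infty$ (Appendix~\ref{app:lower}).

Network (i) shows that $\kappa(\psi,\theta/\chi)$ is the exact threshold in case (a). Network (ii) shows that $\kappa(\psi,\bar\theta)$ is the exact threshold for almost every embedding in the affine model. For the matching upper bound, apply case (b) after moving every column with $|\mu_i|<\bar\theta$ from $\bX$ to $\bY$; this can only increase $R$.

\section{Discussion of the Results}\label{sec:discussion}

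\subsection{Why Does the Threshold Have Two Branches?}

The following picture guides the proofs. An error at position $k$ has size about $k^{-1/2}$. A path that looks back by a factor $\psi e^u$ per layer, with $u\ge1$, gains a factor $\sqrt\psi\,e^{u/2}$ per layer in error. Niceness limits the total weight of such paths to about $ue^{1-u}$ per layer. The product is largest at $u=2$, where it equals $2\sqrt\psi$. Comparing $(2\sqrt\psi)^L/\sqrt n$ with the signal $r^L$ gives $\kappa=\log(4\psi/r^2)$.

When $r>2/e$, the context at this value of $n$ is too short for $L$ such steps. The worst paths then end at the start of the prompt, with $u=(\log n)/L-\log\psi$, and the comparison becomes $ue^{1-u}=r$.

\subsection{How Is the Earlier Theorem Recovered?}

Theorem~2 of \citet{yth} assumes that each FFN $\sigma$ is Lipschitz and is a \emph{great mapping}: for all $\bZ$,
\begin{align}
\gamma_1\|\bZ\bX\|\le\|\sigma(\bZ)\bX\|\le\gamma_2\|\bZ\bX\|,\qquad
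\gamma_1'\|\bZ\bY\|\le\|\sigma(\bZ)\bY\|\le\gamma_2'\|\bZ\bY\|. \label{eq:great}
\end{align}
Here $\sigma$ acts on columns, and the four constants are in their notation. The theorem concludes \eqref{eq:old} when $\gamma_2'\theta'\le\delta\gamma_1\theta$ in each layer.\footnote{We use the form supported by their Appendix B. The printed gap condition has the ratio of the $\gamma$'s inverted, and the assumption $\bB\bX\ne0$ is implicit.}

\begin{proposition}\label{prop:rigid}
In the random-walk setting, a continuous map that satisfies \eqref{eq:great} for all $\bZ\in\R^{d\times c}$ is affine. The singular values of its linear part lie in $[\gamma_1,\gamma_2']$.
\end{proposition}

Their hypotheses therefore fall under case (a). Almost surely $\Omega_n$ holds for all large $n$. For fixed $L$ we then have $\bV_n^{(L)}\to\bZ^{(L)}$ and $\mathcal E\to0$, so \eqref{eq:main} gives \eqref{eq:old} with probability one. Their proof uses \eqref{eq:great} only along the latent trajectory, and Appendix~\ref{app:assemble} covers that variant too.

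\subsection{Must the Attention Know the Graph?}

A map of type B is defined through the graph. An induction head \citep{olsson} only compares tokens, and by Lemma~\ref{lem:markov} it tracks a matrix that tends to $\bm T$ as $\lambda\to\infty$. Theorem~\ref{thm:main} therefore applies to an attention rule that is the same for every chain. The surviving components are the slowly relaxing modes of the tracked matrix, and no symmetry is needed. For example, on a directed cycle the eigenvalues of $(\bm I+\bm T)/2$ have moduli $|\cos(\pi j/c)|$, so its slowest nonconstant modes are the first Fourier pair.

\section{Summary}\label{sec:summary}

Over the attention class of \citet{yth}, the low-frequency bias is guaranteed for growing depths up to $(1/\kappa-\epsilon)\log n$, and it can be reversed at depth $(1/\kappa+\epsilon)\log n$. The guarantee extends to irreducible Markov chains and, for generic embeddings, to contracting nonlinear layers with state-dependent scores.

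Several questions remain. The threshold is a worst case over the class, and particular maps, such as uniform ones, may tolerate more depth. We do not resolve the critical window $\log n=(\kappa+o(1))L$, or whether the factor $\chi$ is needed in the threshold in case (c). Finally, we assume the maps $\bA^{(\ell)}$ and do not derive them from training.

\begin{thebibliography}{99}
\bibitem[Chowdhury(2026)]{chowdhury} B.~D. Chowdhury. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123, 2026.
\bibitem[Duerinckx et~al.(2026)]{duerinckx} M.~Duerinckx, B.~Geshkovski, and S.~Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.
\bibitem[Hardy et~al.(1952)]{hardy} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem[Hirsch et~al.(1977)]{hps} M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.
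\bibitem[Hu et~al.(2026)]{hu} Z.~Hu, W.~Luo, Y.~Fu, Y.~Gan, H.~Zhang, and Z.~Huang. Not all answers are contextually persuadable: Inference dynamics in large language models under contextual influence. arXiv:2610.04791, 2026.
\bibitem[Huan and Yuan(2026)]{huan} C.~Huan and H.~Yuan. An adjoint-sensitivity framework for lost-in-the-middle phenomena in causal residual Transformers. arXiv:2607.17696, 2026.
\bibitem[Lee et~al.(2016)]{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem[Olsson et~al.(2022)]{olsson} C.~Olsson et~al. In-context learning and induction heads. arXiv:2209.11895, 2022.
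\bibitem[Oono and Suzuki(2020)]{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. In \emph{ICLR}, 2020.
\bibitem[Pacini et~al.(2024)]{pacini} M.~Pacini et~al. A characterization theorem for equivariant networks with point-wise activations. arXiv:2401.09235, 2024.
\bibitem[Park et~al.(2025)]{park} C.~F. Park et~al. ICLR: In-context learning of representations. In \emph{ICLR}, 2025.
\bibitem[Roth and Liebig(2023)]{roth} A.~Roth and T.~Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.
\bibitem[Wu et~al.(2024)]{wu} X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, and A.~Jadbabaie. On the role of attention masks and LayerNorm in Transformers. In \emph{NeurIPS}, 2024.
\bibitem[Xie et~al.(2026)]{xie} Z.~Xie, X.~Liu, C.~Chen, S.~D. Liu, R.~Chandra, and S.~Zhang. Beyond linear attention: Softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333, 2026.
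\bibitem[Yang et~al.(2025)]{yth} Y.~Yang, H.~Tanaka, and W.~Hu. Provable low-frequency bias of in-context learning of representations. arXiv:2507.13540, 2025.
\end{thebibliography}

\appendix

\section{Proofs for Context-wise Convergence}

\subsection{Events in a Markov Sequence}

We use the elementary inequality, valid for nonzero vectors,
\begin{align}
\left\|\frac{\bu}{\|\bu\|_1}-\frac{\bu'}{\|\bu'\|_1}\right\|_1\le\frac{2\|\bu-\bu'\|_1}{\|\bu'\|_1}. \label{eq:normalize}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
After the prefix, the pairs $y_j=(x_{j-1},x_j)$ form an irreducible chain on $\{(x,y):t_{x,y}>0\}$ with stationary law $\pi_xt_{x,y}$. Call its kernel $\mathcal K$. By irreducibility, a function $\varphi$ of stationary mean zero can be written as $\varphi=u-\mathcal Ku$. Hence $\sum_j\varphi(y_j)$ differs by a bounded amount from the martingale $\sum_j(u(y_{j+1})-\mathcal Ku(y_j))$, which has bounded increments. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-n^{-2}/2$,
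\begin{align}
\left|\frac{\#\{2\le j\le k:y_j=(x,y)\}}{k}-\pi_xt_{x,y}\right|+\left|\frac{F_{y,k}}k-\pi_y\right|\le C\sqrt{\frac{\log n}{k}} \label{eq:conc}
\end{align}
for all $x,y$ and $k\le n$. The prefix contributes $O(1/k)$, which is absorbed in $C$.

Let $w=\lceil\log^2n\rceil$ and $N=\lfloor n/w\rfloor$, and call the positions in $((i-1)w,iw]$ \emph{block} $i$. There is a constant $C_0$ such that, from any state, the chain visits every word at least $c$ times within $C_0$ steps with probability at least $1/2$. So, outside an event of probability $Cn2^{-w/C_0}\le n^{-2}/2$,
\begin{align}
\text{each of the blocks $1,\dots,N$ contains every word at least $c$ times.} \label{eq:blocks}
\end{align}
Let $\Omega_n$ be the event that \eqref{eq:conc} and \eqref{eq:blocks} hold.

Claim 1 follows from \eqref{eq:blocks} for block $N$. Claim 2 follows from \eqref{eq:reflect}, \eqref{eq:normalize} and \eqref{eq:conc} for rows $k>c$. It is trivial for $k\le c$ once $C\ge2\sqrt c$. In claim 3, $a_{k,j}\le e^\lambda/k$, which gives niceness. By \eqref{eq:conc}, the unnormalized weight on word $y$, divided by $k$, is within $Ce^\lambda\sqrt{(\log n)/k}$ of $\pi_y+(e^\lambda-1)\pi_{x_k}t_{x_k,y}$. These numbers sum to at least $\pi_{x_k}e^\lambda$, so \eqref{eq:normalize} finishes the proof.
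\end{proof}

\subsection{Proof of Theorem~\ref{thm:context}}

\begin{lemma}\label{lem:hardy}
If $\bA$ is $\psi$-nice and $0\le s<1$, then $\sum_ja_{k,j}j^{-s}\le\frac{\psi^s}{1-s}k^{-s}$.
\end{lemma}
\begin{proof}
Draw $J$ from row $k$. Then $\mathbb P(J\le u)\le\psi u/k$ for all real $u\ge0$. So $J$ stochastically dominates $kU/\psi$, where $U$ is uniform on $(0,1)$. Finally, $\E U^{-s}=1/(1-s)$.
\end{proof}

\begin{lemma}\label{lem:softmax}
Let $g_\ell$ be $C^1$ with $\|\nabla g_\ell\|\le H$. Let $\bxi,\bxi'$ be random vectors on one finite probability space, each with range of diameter at most $\omega$. Then
\[
\big\|S_\ell(\bq',\bxi')-S_\ell(\bq,\bxi)-\E(\bxi'-\bxi)\big\|\le2H\omega e^{H\omega}\big(\|\bq'-\bq\|+\E\|\bxi'-\bxi\|\big).
\]
\end{lemma}
\begin{proof}
Interpolate linearly by $(\bq_t,\bxi_t)$ for $t\in[0,1]$. The range of $\bxi_t$ has diameter at most $\omega$. Put $\varphi_t=g_\ell(\bq_t,\bxi_t)$, $M_t=e^{\varphi_t}/\E e^{\varphi_t}$ and $\bm S_t=\E[M_t\bxi_t]$. Differentiating gives
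\[
\dot{\bm S}_t-\E\dot\bxi_t=\E\big[(M_t-1)\dot\bxi_t\big]+\E\big[M_t\,\dot\varphi_t\,(\bxi_t-\bm S_t)\big].
\]
We have $e^{-H\omega}\le M_t\le e^{H\omega}$, so $|M_t-1|\le H\omega e^{H\omega}$. Also $\|\bxi_t-\bm S_t\|\le\omega$ and $|\dot\varphi_t|\le H(\|\dot\bq_t\|+\|\dot\bxi_t\|)$. Integrate over $t$.
\end{proof}

Now fix $s$. Put $\zeta_\ell=\psi_\ell^s/(1-s)\ge1$ and $E_\ell=\max_{k\in[n]}k^s\|\bv_k^{(\ell)}-\bz_{x_k}^{(\ell)}\|$, so that $E_0=0$. Draw $J$ from row $k$ of $\bA^{(\ell)}$ and $y$ from row $x_k$ of $\bP_\ell$. By tracking, they can be coupled so that $\mathbb P(x_J\ne y)\le\eta k^{-1/2}\le\eta k^{-s}$. Lemma~\ref{lem:hardy} then gives
\[
\E\big\|\bv_J^{(\ell)}-\bz_y^{(\ell)}\big\|\le k^{-s}\big(\zeta_\ell E_\ell+\eta\diam\bZ^{(\ell)}\big).
\]
The sink terms in \eqref{eq:model} and \eqref{eq:latent} are equal. If $g_\ell=0$, it follows that
\begin{align}
E_{\ell+1}\le\beta_\ell\Lambda_\ell\zeta_\ell\big(E_\ell+\eta\diam\bZ^{(\ell)}\big). \label{eq:rec}
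\end{align}

In the second case, softmax averages lie in the convex hull of their inputs. By induction, both $\{\bv_k^{(\ell)}\}_{k\in[n]}$ and $\bZ^{(\ell)}$ therefore have diameter at most $\delta^\ell\diam\bB$. Apply Lemma~\ref{lem:softmax} to $(\bz^{(\ell)}_{x_k},\bz_y^{(\ell)})$ and $(\bv_k^{(\ell)},\bv_J^{(\ell)})$. The queries differ by at most $k^{-s}E_\ell$, so \eqref{eq:rec} holds with an extra factor $1+C\delta^\ell$. These factors have a finite product. Iterating \eqref{eq:rec} proves the theorem. \qed

\section{Proofs for Layer-wise Convergence}

Write
\[
\bQ=[\bX\ \bY],\qquad\alpha_\ell=\beta_\ell\gamma_\ell\theta_\ell,\qquad\lo_\ell=\|\bZ^{(\ell)}\bX\|,\qquad\hi_\ell=\|\bZ^{(\ell)}\bY\|.
\]
The seminorms $\diam\bZ$ and $\|\bZ\bQ\|$ both vanish exactly when the columns of $\bZ$ are equal, so they are equivalent. In cases (a) and (c) we will find $L_0\ge1$ and $C$ such that, for all $L\ge L_0$ and $\ell\le L$,
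\begin{align}
\lo_L>0,\qquad\hi_L\le CL\delta^L\,\lo_L,\qquad\diam\bZ^{(\ell)}\prod_{i=\ell}^{L-1}\alpha_i\le C\,\lo_L. \label{eq:signal}
\end{align}

\subsection{Evolution of the Latent Representations}

In case (a), let $\bG_\ell$ be the linear part of $\sigma_\ell$. Then $\bZ^{(\ell+1)}\bQ=\beta_\ell\bG_\ell\bZ^{(\ell)}\bP_\ell^\top\bQ$, so
\begin{align}
\lo_{\ell+1}\ge\alpha_\ell\,\lo_\ell,\qquad\hi_{\ell+1}\le\delta\alpha_\ell\,\hi_\ell. \label{eq:linear}
\end{align}
Since $\lo_0>0$, we get $\hi_\ell\le\delta^\ell R(\bB)\lo_\ell$ and $\diam\bZ^{(\ell)}\le C\lo_\ell$. This proves \eqref{eq:signal}. In case (c), an approximate form of \eqref{eq:linear} holds for differences of trajectories.

\begin{lemma}\label{lem:linearize}
Assume (c) and $\chi_\ell\theta_\ell'\le\delta\theta_\ell$, and fix $\omega_0>0$. Let $\bZ,\bZ'$ have diameters at most $\omega\le\omega_0$. Put $\bDel=\bZ'-\bZ$ and $\bDel^+=\Psi_\ell(\bZ')-\Psi_\ell(\bZ)$. Then
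\begin{align*}
|\bDel^+|&\le(1+C\omega)|\bDel|,\\
\|\bDel^+\bX\|&\ge\alpha_\ell\big(\|\bDel\bX\|-C\omega|\bDel|\big),\\
\|\bDel^+\bY\|&\le\alpha_\ell\big(\delta\|\bDel\bY\|+C\omega|\bDel|\big),
\end{align*}
where $C$ does not depend on $\ell$, $\omega$, $\bZ$, $\bZ'$ or the sink state.
\end{lemma}
\begin{proof}
Let $\bu_x,\bu_x'$ be the arguments of $\sigma_\ell$ in \eqref{eq:latent}. Each of these two families has diameter at most $\omega$. By Lemma~\ref{lem:softmax},
\begin{align}
\bu'_x-\bu_x=\beta_\ell\big[(\bDel\bP_\ell^\top)_x+O(\omega|\bDel|)\big]. \label{eq:u}
\end{align}
Column $x$ of $\bDel^+$ is $\bm J_x(\bu'_x-\bu_x)$, where $\bm J_x$ is the average of the Jacobian of $\sigma_\ell$ over the segment $[\bu_x,\bu_x']$. We have $\beta_\ell\|\bm J_x\|_\op\le1$ and $\|\bm J_x-\bm J_1\|_\op\le H\omega$. Hence
\[
\bDel^+=\beta_\ell\bm J_1\bDel\bP_\ell^\top+O(\omega|\bDel|),
\]
which gives the first inequality.

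Let $\bG$ be the Jacobian of $\sigma_\ell$ at $\bu_1$. Then $\|\bm J_1-\bG\|_\op\le H\|\bu_1'-\bu_1\|\le C|\bDel|$. Also $\|\bDel\bP_\ell^\top\bQ\|\le C\diam\bDel\le C\omega$. Therefore
\[
\bDel^+\bQ=\beta_\ell\bG\bDel\bP_\ell^\top\bQ+O(\omega|\bDel|).
\]
The singular values of $\bG$ lie in $[\gamma_\ell,\Lambda_\ell]$. The other two inequalities now follow from the splitting, from $\beta_\ell\Lambda_\ell\theta'_\ell\le\delta\alpha_\ell$, and from $\inf_\ell\alpha_\ell>0$.
\end{proof}

\begin{lemma}\label{lem:generic}
Under the assumptions of Lemma~\ref{lem:linearize}, \eqref{eq:signal} holds for almost every $\bB$.
\end{lemma}
\begin{proof}
It suffices to treat the ball $|\bB|\le\omega_0/2$ for each $\omega_0$. On this ball $\diam\bZ^{(\ell)}\le\omega_0\delta^\ell$. Apply Lemma~\ref{lem:linearize} to $\bZ'=\bZ^{(\ell)}$ and $\bZ=\bz_1^{(\ell)}\one^\top$. The matrix $\Psi_\ell(\bZ)$ has equal columns, and $|\bDel|\le C(\lo_\ell+\hi_\ell)$. With $\epsilon_\ell=C\omega_0\delta^\ell$ we obtain
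\begin{align}
\lo_{\ell+1}\ge\alpha_\ell\big[\lo_\ell-\epsilon_\ell(\lo_\ell+\hi_\ell)\big],\qquad
\hi_{\ell+1}\le\alpha_\ell\big[\delta\,\hi_\ell+\epsilon_\ell(\lo_\ell+\hi_\ell)\big]. \label{eq:cone}
\end{align}
Choose $\ell_0\ge1$ with $\epsilon_{\ell_0}\le(1-\delta)/4$. Let $\mathcal N$ be the compact set of $\bB$ in the ball for which $\lo_\ell\le\hi_\ell$ for all $\ell\ge\ell_0$.

\emph{Step 1: \eqref{eq:signal} holds outside $\mathcal N$.}
Here $\hi_{L_0}<\lo_{L_0}$ for some $L_0\ge\ell_0$. Put $R_\ell=\hi_\ell/\lo_\ell$. By \eqref{eq:cone} and induction, for all $\ell\ge L_0$,
\[
\lo_{\ell+1}\ge\alpha_\ell(1-2\epsilon_\ell)\lo_\ell>0,\qquad R_{\ell+1}\le\frac{\delta R_\ell+2\epsilon_\ell}{1-2\epsilon_\ell}\le1.
\]
Since $\prod_{\ell\ge\ell_0}(1-2\epsilon_\ell)>0$, the sequence $R_\ell/\delta^\ell$ grows at most linearly. For $\ell\ge L_0$ we have $\diam\bZ^{(\ell)}\le C\lo_\ell$, which gives the last part of \eqref{eq:signal}. The finitely many $\ell<L_0$ are absorbed in $C$, because $\lo_{L_0}>0$.

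\emph{Step 2: the image of $\mathcal N$ at a late layer is null.}
Fix $m\ge\ell_0$; no constant in this step depends on $m$. Put $\bar\delta=(1+\delta)/2$ and $\Pi_\ell=\prod_{i=m}^{\ell-1}\alpha_i$. For $\bB\in\mathcal N$ and $\ell\ge m$, \eqref{eq:cone} gives $\hi_{\ell+1}\le\bar\delta\alpha_\ell\hi_\ell$. Hence
\begin{align}
\diam\bZ^{(\ell)}\le C\,\hi_\ell\le C\delta^m\bar\delta^{\,\ell-m}\Pi_\ell. \label{eq:fast}
\end{align}
Let $\bDel^{(\ell)}$ be the difference of two trajectories that start in $\mathcal N$. The first inequality of Lemma~\ref{lem:linearize} gives $|\bDel^{(\ell)}|\le C|\bDel^{(m)}|$. Apply the second with $\omega$ equal to the larger of the two diameters. By \eqref{eq:fast},
\[
\frac{\|\bDel^{(\ell+1)}\bX\|}{\Pi_{\ell+1}}\ge\frac{\|\bDel^{(\ell)}\bX\|}{\Pi_\ell}-C\delta^m\bar\delta^{\,\ell-m}|\bDel^{(m)}|.
\]
The left side tends to $0$, again by \eqref{eq:fast}. Summing over $\ell\ge m$ yields
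\[
\|\bDel^{(m)}\bX\|\le C\delta^m|\bDel^{(m)}|.
\]
Fix a matrix $\bDel_*$ with $\bDel_*\bX\ne0$, and take $m$ so large that $C\delta^m|\bDel_*|<\|\bDel_*\bX\|$. The compact set $\Psi_{m-1}\circ\dots\circ\Psi_0(\mathcal N)$ then meets each line parallel to $\bDel_*$ at most once. By Fubini's theorem it is null.

\emph{Step 3: $\mathcal N$ is null.}
The map $\bZ\mapsto(\bu_x)_{x\in[c]}$ is real-analytic. By \eqref{eq:u} with $\omega=2|\bDel|$, its derivative at $0$ is $\bDel\mapsto\beta_\ell\bDel\bP_\ell^\top$, which is invertible. Its Jacobian determinant is thus a nonzero analytic function, and vanishes only on a closed null set. The Jacobian of $\sigma_\ell$ is invertible everywhere. So $\Psi_\ell$ is a local $C^1$ diffeomorphism off a closed null set, and preimages of null sets under $\Psi_\ell$ are null. Apply this $m$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:assemble}

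Let $s$ attain the minimum in $\mathcal E$, and recall that $\zeta_\ell=\psi_\ell^s/(1-s)$.

\emph{Cases (a) and (c).} By enlarging $C$ we may assume $L\ge L_0$. We have $\beta_i\Lambda_i\zeta_i=\alpha_i\cdot\chi_i\zeta_i/\theta_i$, and $\chi_i\zeta_i/\theta_i\ge1$. Theorem~\ref{thm:context} at the positions $n_{[x]}>n/2$, together with \eqref{eq:signal}, gives
\[
\big\|(\bV_n^{(L)}-\bZ^{(L)})\bQ\big\|\le C\eta n^{-s}\,\lo_L\sum_{\ell=0}^{L-1}\prod_{i=\ell}^{L-1}\frac{\chi_i\zeta_i}{\theta_i}\le C_1L\mathcal E\,\lo_L.
\]
If $C_1L\mathcal E>1/2$, then \eqref{eq:main} holds with $C\ge2C_1$. Otherwise $\|\bV_n^{(L)}\bX\|\ge\lo_L/2$, and
\[
R\big(\bV_n^{(L)}\big)\le2\,\hi_L/\lo_L+2C_1L\mathcal E\le CL(\delta^L+\mathcal E).
\]

The same argument applies when $g_\ell=0$ and the $\sigma_\ell$ are Lipschitz maps that satisfy \eqref{eq:great} and its gap condition only along the latent trajectory. Then \eqref{eq:linear} holds with $\gamma_\ell$ equal to the lower constant for $\bX$ in \eqref{eq:great}, and one takes $\Lambda_\ell\ge\gamma_\ell$ to be a Lipschitz constant.

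\emph{Case (b).} Affine maps commute with row-stochastic averaging, and the sink adds the same vector at every position. Therefore
\[
\bV_n^{(L)}\bQ=\bar\bG_L\bB\bm K\bQ,\qquad\bar\bG_L=(\beta_{L-1}\bG_{L-1})\cdots(\beta_0\bG_0).
\]
Here $\bm K\in\R^{c\times c}$ is the output for the same attention maps with embedding $\bm I$, $\sigma_\ell=\mathrm{id}$ and $\beta_\ell=1$. The latent matrices of that network are $\bP_0^\top\cdots\bP_{\ell-1}^\top$. Their columns are probability vectors, so their diameters are at most $\sqrt2$. With $\Pi=\prod_{\ell<L}\theta_\ell$, Theorem~\ref{thm:context} gives $\|\bm K-\bP_0^\top\cdots\bP_{L-1}^\top\|\le CL\mathcal E\Pi$. By the splitting,
\begin{align*}
\|\bV_n^{(L)}\bX\|&\ge\Pi\big(\|\bar\bG_L\bB\bX\|-CL\mathcal E\|\bar\bG_L\|_\op\big),\\
\|\bV_n^{(L)}\bY\|&\le C\Pi\|\bar\bG_L\|_\op\big(\delta^L+L\mathcal E\big).
\end{align*}
Let $\bm e_L$ be a top right singular vector of $\bar\bG_L$, and let $\bm x$ be the first column of $\bX$. Then $\|\bar\bG_L\bB\bX\|\ge\|\bar\bG_L\|_\op|\bm e_L^\top\bB\bm x|$. If $\bB$ has independent standard Gaussian entries, then $\mathbb P(|\bm e_L^\top\bB\bm x|\le L^{-2})\le CL^{-2}$. By the Borel--Cantelli lemma, almost every $\bB$ has $\inf_LL^2|\bm e_L^\top\bB\bm x|>0$. For such $\bB$, either $L^3\mathcal E$ exceeds a positive constant, or the two bounds above give $R(\bV_n^{(L)})\le CL^2(\delta^L+L\mathcal E)$. Both alternatives imply \eqref{eq:main}. \qed

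\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Choose $\kappa'$ strictly between $\kappa(\psi,\theta/\chi)$ and $\liminf(\log n)/L$, and put $\tau=\kappa'-\log\psi>1$. Then $h(\tau)<\theta/\chi$, and the minimizer $s$ in \eqref{eq:h} is positive. For large $n$ we have $\eta n^{-s}\le e^{-(s-o(1))\kappa'L}$. Hence $\mathcal E\le(\chi h(\tau)/\theta+o(1))^L$, and \eqref{eq:main} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first justify the remark on nonemptiness. Let row $k>c$ be uniform on $\{j\le k:x_j\in f(x_k)\}$, and let rows $k\le c$ attend to themselves. This map reflects $f$ with any parameter $\psi\ge\sup_{k>c}\max_yk/F_{y,k}$. The supremum is almost surely finite by the ergodic theorem.

For the theorem, we build $c$ channels of positions that all use the same word weights. The first layer plants a small offset in each channel, the middle layers amplify it, and the last layer lets word $x$ read channel $x$. We work on $\Omega_n$ with $n$ large. The hypothesis on $L$ gives $\log n=O(L)$.

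\paragraph{Step 1: the networks.}
In (i), choose $\bB$ so that the first row of $\bB\bQ$ is the indicator of a column of $\bX$ with $|\mu_i|=\theta$, and the second row is the indicator of a column of $\bY$. This is possible because $\bQ$ has full column rank. The second row of $\bB$ is then nonconstant.

In both (i) and (ii), $\sigma_\ell$ is a fixed matrix $\bG$ with $\|\bG\|_\op=1$. Write $\bP^\top\bQ=\bQ\bTh_*$, where $\bTh_*$ is diagonal with entries $\mu_i$. Since $\rho_O>0$, we have $r\le\bar\theta=\|\bTh_*\|_\op<1$. For both networks there are words $y_1,y_2$ such that, with $\bm e=\bb_{y_1}-\bb_{y_2}$,
\begin{align}
\|\bG^L\bm e\|\ge1/C,\qquad\|\bG^L\bB\bQ\bTh_*^L\|\le Cr^L. \label{eq:instance}
\end{align}
In (i) the second bound uses $\theta'<\theta/\chi$. Fix $\bm\phi\in[-1,1]^c$ with $\bm\phi^\top\bX=0$ and $\bm\phi^\top\bY\ne0$.

\paragraph{Step 2: the rows.}
Recall that $w=\lceil\log^2n\rceil$ and $N=\lfloor n/w\rfloor$, and put $K=w^4$. Then $K+L\le N$. By \eqref{eq:blocks}, for each $i\le N$ and $\nu,y\in[c]$ we can choose a position $\pos(i,\nu,y)$ in block $i$ that holds $y$, with all these positions distinct. We call $\nu$ the channel.

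For each of the three functions $f$, let $\bP_{f,i}$ be the stochastic matrix whose $(x,y)$ entry is proportional to $F_{y,iw}\ind{y\in f(x)}$. Let $\widehat\bP_i$ be their mixture with weights $\rho_A/\beta$, $\rho_B/\beta$ and $\rho_O/\beta$. For $0\le\ell<L$ and $K+\ell<i\le N$, define
\[
J_\ell(i)=\max\big\{K+\ell,\ \lceil(i+1)U_\ell/\psi\rceil+1\big\},
\]
where the $U_\ell$ are independent and uniform on $(0,1)$. Since $\psi>1$ and $K$ is large, $K+\ell\le J_\ell(i)\le i-1$. From here on, $\mathbb P$ and $\E$ refer only to the $U_\ell$.

For $k\in((i-1)w,(i+1)w]$, the row of type $f$, layer $\ell$, level $i$ and channel $\nu$ puts weight
\[
\mathbb P(J_\ell(i)=j)\,(\bP_{f,i})_{x_k,y}\quad\text{on position }\pos(j,\nu,y).
\]
There is one exception. For $\ell=0$ and type O, we first add $\phi_\nu/(4\sqrt{iw})$ to the entry of $\bP_{f,i}$ at $y_1$, and subtract the same amount at $y_2$. The entries stay nonnegative, because $F_{y,iw}/(iw)\ge1/w$ and $i>w^4$.

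These rows satisfy Definition~\ref{def:nice}. They are causal because $J_\ell(i)<i$, and they have the required support. If position $j'$ lies in block $j$, then the weight on positions up to $j'$ is at most
\[
\mathbb P(J_\ell(i)\le j)\le\frac{\psi(j-1)}{i+1}\le\frac{\psi j'}{k}.
\]
It remains to check \eqref{eq:reflect}. The count vectors at times $k$ and $iw$ differ by at most $w$ in $\|\cdot\|_1$, and every $F_{y,iw}\ge i$. By \eqref{eq:normalize}, using time $iw$ in place of $k$ costs at most $2w/i$. This is at most $1/(2\sqrt k)$, since $k\le2iw$, $i>w^4$ and $w\ge32$. The exception costs at most another $1/(2\sqrt k)$. So \eqref{eq:reflect} holds.

In layer $\ell\le L-2$, give each position $\pos(i,\nu,x)$ with $i>K+\ell$ the rows of level $i$ and channel $\nu$. In layer $L-1$, give position $n_{[x]}\in((N-1)w,(N+1)w]$ the rows of level $N$ and channel $x$. Copy all other rows from any maps of types A, B and O with parameter $\psi$. Definition~\ref{def:nice} constrains each row separately, so the resulting maps are admissible.

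\paragraph{Step 3: the output.}
For $1\le\ell\le L-1$ and $K+\ell\le i\le N$, let $\bV^{(\ell)}(i,\nu)$ have columns $\bv^{(\ell)}_{\pos(i,\nu,y)}$, $y\in[c]$. We drop the sink terms, which add the same vector to all positions and are annihilated by $\bQ$. Then
\begin{align*}
\bV^{(1)}(i,\nu)&=\beta\bG\bB\widehat\bP_i^\top+\frac{\rho_O\phi_\nu}{4\sqrt{iw}}\,\bG\bm e\one^\top,\\
\bV^{(\ell+1)}(i,\nu)&=\beta\bG\,\E\big[\bV^{(\ell)}(J_\ell(i),\nu)\big]\,\widehat\bP_i^\top.
\end{align*}
Column $x$ of the output is column $x$ of the last right-hand side, with $\ell=L-1$, $i=N$ and $\nu=x$.

Define $I_L=N$ and $I_\ell=J_\ell(I_{\ell+1})$ for $\ell=L-1,\dots,1$, so that $K<I_1<\dots<I_L$. Put $\Phi=\E I_1^{-1/2}$. Using $\one^\top\widehat\bP_i^\top=\one^\top$, we obtain
\begin{align}
\beta^{-L}\bV_n^{(L)}\bQ=\bm R+\frac{\rho_O\Phi}{4\beta\sqrt w}\,\bG^L\bm e\,\bm\phi^\top\bQ,\qquad
\bm R=\bG^L\bB\,\E\big[\widehat\bP_{I_1}^\top\cdots\widehat\bP_{I_L}^\top\big]\bQ. \label{eq:output}
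\end{align}

Each $\widehat\bP_i^\top$ preserves $\one^\perp$, so $\widehat\bP_i^\top\bQ=\bQ\widehat\bTh_i$ for some matrix $\widehat\bTh_i$. By \eqref{eq:normalize} and \eqref{eq:conc}, $\|\widehat\bTh_i-\bTh_*\|_\op\le Ci^{-1/2}$. In particular, $\|\widehat\bTh_i\|_\op\le\hat\theta:=(1+\bar\theta)/2<1$ for $i>K$. Replacing one factor at a time gives
\[
\big\|\widehat\bTh_{I_1}\cdots\widehat\bTh_{I_L}-\bTh_*^L\big\|_\op\le CL\hat\theta^{L-1}I_1^{-1/2}.
\]
With \eqref{eq:instance}, this shows that $\|\bm R\|\le C(r^L+L\hat\theta^L\Phi)$. The second term in \eqref{eq:output} has no $\bX$ part, and its $\bY$ part has norm at least $\Phi/(C\sqrt w)$. Therefore
\begin{align}
R\big(\bV_n^{(L)}\big)\ge\frac{1}{C\sqrt w\,\big(r^L/\Phi+L\hat\theta^L\big)}-1. \label{eq:ratio}
\end{align}

\paragraph{Step 4: a lower bound on $\Phi$.}
Put $m=L-1$, $\tau_n=(\log n)/m-\log\psi$ and $\Gamma=-\sum_{\ell=1}^m\log U_\ell$. From $I_\ell\le I_{\ell+1}U_\ell/\psi+K+L+3$ we get
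\[
I_1\le M\max\big\{1,e^{m\tau_n-\Gamma}\big\},\qquad M=1+L(K+L+3).
\]
Let $u$ be the point of $[1,2]$ nearest to $\tau_n$. The variable $\Gamma$ is a sum of $m$ independent standard exponentials. So $\mathbb P(\Gamma\ge um)$ is the probability that a Poisson variable of mean $um$ is at most $m-1$. Using $m!\le e\,m^{m+1/2}e^{-m}$,
\[
\mathbb P(\Gamma\ge um)\ge e^{-um}\frac{(um)^{m-1}}{(m-1)!}\ge\frac{(ue^{1-u})^m}{2e\sqrt m}.
\]
Checking the three ranges in \eqref{eq:h}, we conclude that
\[
\Phi\ge\frac{\big(ue^{1-u}\min\{1,e^{(u-\tau_n)/2}\}\big)^m}{2e\sqrt{mM}}=\frac{h(\tau_n)^m}{2e\sqrt{mM}}.
\]
By hypothesis $\limsup\tau_n<h^{-1}(r)$. Since $r<1$, it follows that $\liminf h(\tau_n)>r$. Both $w$ and $M$ are bounded by polynomials in $L$, because $\log n=O(L)$. The denominator in \eqref{eq:ratio} is therefore exponentially small in $L$, which proves the theorem. \qed

\section{Great Mappings Are Affine}

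We prove Proposition~\ref{prop:rigid}. The device of mollifying and then differentiating is that of \citet{leshno}. See \citet{pacini} for related rigidity results on equivariant networks.

For $\bm U\in\{\bX,\bY\}$, let $\mathcal S_{\bm U}=\{\bm\phi\in\R^c:\bm\phi^\top\bm U=0\}$. This subspace contains $\one$. Take $\bm\phi\in\mathcal S_{\bm U}$, $\bz,\bu\in\R^d$ and $t\in\R$. The matrix $\bZ=\bz\one^\top+t\bu\bm\phi^\top$ has $\bZ\bm U=0$, so \eqref{eq:great} gives $\sigma(\bZ)\bm U=0$. Thus every coordinate $\varphi$ of $\sigma$ satisfies
\[
\big(\varphi(\bz+t\phi_x\bu)\big)_{x\in[c]}\in\mathcal S_{\bm U}.
\]
The same holds for every smooth mollification of $\varphi$.

Suppose that $\varphi$ is not affine. Then some mollification has a nonzero second derivative at some $\bz$ in some direction $\bu$. Differentiating twice at $t=0$ shows that $(\phi_x^2)_x\in\mathcal S_{\bm U}$. By polarization, $\mathcal S_{\bX}$ and $\mathcal S_{\bY}$ are both algebras containing $\one$. Each therefore consists of the functions that are constant on the cells of some partition of $[c]$. If $\bX$ and $\bY$ have $p$ and $p'$ columns, then $c=p+p'+1$, and the two partitions have $p'+1$ and $p+1$ cells.

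Let $\bm\phi\in\mathcal S_{\bX}$ and $\bm\phi'\in\mathcal S_{\bY}$. The expansions of $\bD^{1/2}\bm\phi$ and $\bD^{1/2}\bm\phi'$ in the basis $\bm f_1,\dots,\bm f_c$ share only $\bm f_1$. Hence
\[
\bm\phi^\top\bD\bm\phi'=\frac{(\bm\phi^\top\bD\one)(\one^\top\bD\bm\phi')}{\one^\top\bD\one}.
\]
For indicators of cells the right side is positive. So every cell of one partition meets every cell of the other, and $(p+1)(p'+1)\le p+p'+1$. This is impossible because $p,p'\ge1$.

Thus $\sigma$ is affine; call its linear part $\bG$. Both $\bZ\bX$ and $\bZ\bY$ range over all matrices of their sizes. So \eqref{eq:great} gives $\gamma_1\|\bu\|\le\|\bG\bu\|\le\gamma_2'\|\bu\|$ for all $\bu\in\R^d$. \qed

\end{document}
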